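# When Communication Delays Help: From 1/2 to 1−1/e in the Jacobi-Style Iteration for Distributed Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Jacobi-style iteration of Du, Qian, Claudel and Sun, agents maximize a monotone submodular function by simultaneous projected gradient steps against delayed samples of one another's strategies. Its equilibria are guaranteed only half of the optimal value. This paper asks whether the delays can improve the solution. In the worst case, constant delays cannot. Independent random delays can, and we determine exactly which ones. When the delays are long compared with the inverse step-size, the unchanged update attains the optimal ratio $1-1/e$ on every instance if and only if the delay density is non-increasing. This takes one sample per iteration and polynomially many iterations, from any initialization. If the density decays at a positive rate and the instance is generic, then with probability exponentially close to one the iteration stops at a pure equilibrium with ratio at least $1-1/e$. For every density that is not non-increasing, we construct an instance on which it stops at a worse one.

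## I. Introduction

Consider $I$ agents who jointly solve

$$
\text{maximize}\ \ F(a_1,\dots,a_I)\qquad \text{subject to}\ \ a_i\in\mathcal A_i,\quad i=1,\dots,I, \tag{P}
$$

where $F$ is monotone and submodular and each $\mathcal A_i$ is finite. Du, Qian, Claudel and Sun [1] proposed a Jacobi-style iteration for (P). Each agent keeps a distribution over its strategies, sends samples from it, and takes a projected gradient step against the samples it receives. The samples may be delayed, and an agent that has not yet been heard from is treated as absent. The quality guarantee in [1] is that every equilibrium attains half of the optimum. The same factor governs the greedy algorithm [2], equilibria of submodular games [3], and projected gradient ascent [4].

The best ratio attainable with polynomially many evaluations of $F$ is $1-1/e$ [5], [6]. Known methods reach it by a procedure designed for the purpose. Continuous greedy [5] and its distributed versions [7]–[9] build a fractional solution over a prescribed horizon and round it. Non-oblivious methods [10], [11] optimize a surrogate of $F$. The Poisson process of [12] makes swaps according to a time-scaled gradient. Log-linear learning favors optimal equilibria [13], but only in its stationary regime.

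Delays have been studied as a cost. In [1] the step-size is taken small enough to make them harmless, and in [11], [14], [15] they add an error term to a ratio that is fixed in advance. Yet a delay also determines what an agent knows about the others, and so it may determine which equilibrium is reached. We therefore ask: *can delays alone raise the ratio of the Jacobi-style iteration, and if so, which delays?*

The contributions are as follows.

1. No matrix of constant delays guarantees more than $1/2+O(I^{-1/2})$ (Proposition 1).
2. Sufficiently spread random delays with non-increasing probabilities give $1-1/e-\varepsilon$ in polynomially many iterations (Theorem 1).
3. If the probabilities decay at a positive rate, this quality is retained. On generic instances, the iteration stops with high probability at a pure equilibrium of ratio at least $1-1/e$, without rounding (Theorem 2).
4. Monotonicity is necessary. Every other delay density fails on some instance with three strategies per agent (Theorem 3).

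To our knowledge, these are the first results in which delays improve the approximation ratio for (P). Several ingredients come from earlier work. The recursion that produces $1-1/e$ is that of continuous greedy [5]. Online learners serve as its linear optimizers in [16], and a fractional solution is shrunk and regrown in [17]. Best responses to past averages are known to increase a common payoff [18]. Steering a process through unlikely samples from a finite memory is an idea of Young [19]. We do not use the convergence theorems of [1].

Section II states the problem and treats constant delays. Section III proves the finite-time guarantee, Section IV studies the equilibrium that is selected, and Section V concludes. All proofs are in the Appendix.

## II. Problem Statement

Let $I\ge2$, and let the sets $\mathcal A_i$ be disjoint and of size $K\ge2$. Shared strategies are represented by copies. A *profile* $A=(a_1,\dots,a_I)$ is identified with the set of its entries.

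**Assumption 1.** The function $F$ is defined on the subsets of $\bigcup_i\mathcal A_i$. It is monotone, submodular and not identically zero, and $F(\emptyset)=0$.

Write $F(a\mid S)=F(S\cup\{a\})-F(S)$, and let $F^\star$ be the optimal value of (P). Put $\Delta=\max_aF(\{a\})$, so that $0\le F(a\mid S)\le\Delta\le F^\star$. A profile is an *equilibrium* if each $a_i$ maximizes $F(\cdot\mid A_{-i})$ over $\mathcal A_i$. It is *strict* if these maximizers are unique.

Let $\Pi_{\mathcal S}$ be the Euclidean projection on the probability simplex $\mathcal S\subset\mathbb R^K$. The delayed iteration of [1], with one sample and step-size $\gamma>0$, is the following.

> **Algorithm 1.** Each agent starts from an arbitrary $\mathbf p_i^0\in\mathcal S$. At iteration $k=0,1,\dots$, all agents $i$ do the following simultaneously.
>
> (S.1) Draw $a_i^k\sim\mathbf p_i^k$ independently and send it.
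>
> (S.2) Form the *view* $V_i^k=\{a_j^{k-\tau_{ij}^k}: j\ne i,\ \tau_{ij}^k\le k\}$, where $\tau_{ij}^k$ is the delay from $j$ to $i$.
>
> (S.3) Set $\hat{\mathbf g}_i^k=[F(a\mid V_i^k)]_{a\in\mathcal A_i}$ and $\mathbf p_i^{k+1}=\Pi_{\mathcal S}(\mathbf p_i^k+\gamma\hat{\mathbf g}_i^k)$.

Using marginal values in (S.3) changes nothing, since adding a constant to all coordinates does not affect the projection. Omitting unheard agents in (S.2) is the convention of [1, Remark 3]. We write $A^k=(a_1^k,\dots,a_I^k)$.

The delays in [1] do not depend on $k$. Such delays do not improve the worst case.

**Proposition 1.** *Let $n\ge2$ and $I\ge n(2n+1)$. For every matrix of constant delays, there is a weighted coverage instance with an equilibrium of value at most $\frac{n+2}{2n-1}F^\star$ which Algorithm 1, started there, never leaves, for any $\gamma$.*

*Proof:* See Appendix A.

## III. Jacobi-Style Iteration with Random Delays

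From now on the delays fluctuate.

**Assumption 2.** The delays $\tau_{ij}^k$ are drawn independently of each other and of the sampling in (S.1), from one law $\nu$ on $\{0,\dots,D-1\}$.

Set $\nu_\tau=0$ outside this range, and let $\lambda=\frac12\sum_{\tau\in\mathbb Z}|\nu_\tau-\nu_{\tau-1}|$. Then $\max_\tau\nu_\tau\le\lambda$, and $\lambda=\nu_0$ when $\nu_0\ge\nu_1\ge\cdots$.

### A. Multi-Linear Extension and the Observed Profile

Let $x=(x_1,\dots,x_I)$, where each $x_i\in\mathbb R_+^K$ has sum at most one. Form a random set $R$ by letting each agent independently contribute $a$ with probability $x_i(a)$, and nothing with the remaining probability. The multi-linear extension and its partial gradients are

$$
f(x)=\mathbb E\,F(R),\qquad g_i(x)(a)=\mathbb E\,F(a\mid R_{-i}).
$$

The function $f$ is affine in each block and $\Delta$-Lipschitz in the $\ell_1$ norm. Define $G(x)=\sum_i\max_ag_i(x)(a)$. For an optimal profile $A^\star$, submodularity and monotonicity give

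$$
G(x)\ge\sum_i\mathbb E\,F(a_i^\star\mid R)\ge F^\star-f(x). \tag{1}
$$

On $\mathcal S^I$, define the gap $\Gamma(x)=G(x)-\langle\nabla f(x),x\rangle\ge0$. Its zeros are the *mixed equilibria*.

Let $\mathbf e(a)$ and $\mathbf e(A)$ denote indicator vectors. The *observed profile* is

$$
x^k=\sum_{\tau=0}^k\nu_\tau\,\mathbf e(A^{k-\tau}),\qquad x^{-1}=0.
$$

Given the samples drawn so far, $x_j^k$ is the law of what any other agent receives from $j$. Hence $\hat{\mathbf g}_i^k$ is an unbiased estimate of $g_i(x^k)$.

The observed profile also describes the output. For $k\ge D-1$, let each agent report its own sample from $\tau_i$ iterations ago, with independent $\tau_i\sim\nu$. The reported profile is feasible and has conditional expected value $f(x^k)$.

### B. Finite-Time Guarantee

Put

$$
\theta=\gamma\Delta,\qquad \delta=\frac{\theta K}{8}+3\sqrt{I\lambda/\theta}+2I\lambda .
$$

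**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\nu_0\ge\nu_1\ge\cdots$. For every initialization and every $T\ge D-1$,*

$$
\mathbb E f(x^T)\ge\Big(1-\frac1e\Big)F^\star-I\Delta\lambda\Big(\frac1\theta+(T+1)(\delta+I\lambda)\Big). \tag{2}
$$

*In particular, let $\varepsilon\in(0,1]$, $\nu_0\le L/D$, $\theta=\varepsilon/(LIK)$ and $D\ge25L^4I^4K/\varepsilon^3$. Then $\mathbb Ef(x^{D-1})\ge(1-1/e-\varepsilon)F^\star$.*

*Proof:* See Appendix B.

**Remark 1.** For uniform delays, $L=1$ and $x^k=x^{k-1}+\mathbf e(A^k)/D$ during the first $D$ iterations. When $\gamma D$ is large, $A^k$ is on average nearly a best response to $x^{k-1}$. The network thus carries out continuous greedy, although no agent stores $x^k$. For a general non-increasing law, only the newest sample gains weight, and the samples that lose weight are no better than a best response.

**Remark 2.** Suppose that the delays remain independent, but each has its own law, within total variation distance $\beta$ of $\nu$. Each coordinate of $\mathbb E\hat{\mathbf g}_i^k$ then changes by at most $I\Delta\beta$, and the proof gives (2) with $\delta+2I\beta$ in place of $\delta$. Adding a hop distance $d$ to a delay costs $\beta\le d\lambda$. The theorem therefore extends to relaying over any connected graph. Agents can also create the delays deliberately, by storing messages and reading one of random age.

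## IV. Equilibrium Selection with Long Delays

The error in (2) grows with $T$, so Theorem 1 does not say where the iteration ends. To study this, we fix the shape of the delay law and stretch it.

A *delay density* is a probability density $\phi$ on $[0,1]$ of bounded variation. Extend it by zero, let $\Phi$ be its distribution function, and put

$$
\nu_\tau=\Phi\big((\tau+1)/D\big)-\Phi(\tau/D).
$$

Let $L\ge1$ be half the total variation of the extended $\phi$. Then $\lambda\le L/D$, and $\Phi$ is $L$-Lipschitz.

A statement holds *for long delays* if there is $\gamma_0>0$ such that it holds whenever $\gamma\le\gamma_0$ and $\gamma D\ge1/\gamma_0$. Constants, including $\gamma_0$, may depend on $F$ and $\phi$. They do not depend on $\gamma$, $D$ or the initialization.

**Definition 1.** Algorithm 1 has *stopped* at a strict equilibrium $A^e$ at iteration $k$ if $A^{k-D+1}=\dots=A^k=A^e$ and $\mathbf p_i^{k+1}=\mathbf e(a_i^e)$ for all $i$.

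After stopping, the samples, views and distributions never change, and $x^k=\mathbf e(A^e)$.

We need a condition that excludes ties.

**Assumption 3.** For every agent $i$ and all nonempty sets $\mathcal B_j\subseteq\mathcal A_j$, $j\ne i$, the following holds. If a strategy of $i$ is a best response to some distribution on $\prod_{j\ne i}\mathcal B_j$, then it is the unique best response to some distribution on that set.

The distributions may be correlated. When the $\mathcal B_j$ are singletons, this is the maximum distinguishable assumption of [1], which makes every equilibrium strict. An arbitrarily small random perturbation enforces the full condition.

**Proposition 2.** *If $F$ satisfies Assumption 1, then $S\mapsto F(S)+\sum_{a\in S}w_a$ satisfies Assumptions 1 and 3 for almost every $w\ge0$.*

*Proof:* See Appendix C.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $e^{\eta t}\phi(t)$ is non-increasing on $[0,1]$ for some $\eta>0$. There is $c_1>0$ such that, for long delays and with probability at least $1-e^{-c_1D}$, Algorithm 1 stops at a strict equilibrium $A^e$ with*

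$$
F(A^e)\ge(1-1/e)F^\star .
$$

*Proof:* See Appendix D.

Truncated geometric delays and the density $2(1-t)$ satisfy the hypothesis. The conclusion holds even if the agents start at a strict equilibrium of value close to $F^\star/2$.

The next theorem gives the converse.

**Theorem 3.** *Suppose that $\phi$ is not almost everywhere equal to a non-increasing function on $[0,1]$. There are an instance satisfying Assumption 1 with $K=3$ and constants $\chi,c_2>0$ with the following property. For long delays and with probability at least $1-e^{-c_2D}$, Algorithm 1 stops, and*

$$
f(x^k)\le(1-1/e-\chi)F^\star\qquad\text{for all }k\ge D-1 .
$$

*Proof:* See Appendix E.

In (2) with $T=D-1$, the error tends to zero as $\gamma\to0$ and $\gamma D\to\infty$. Theorems 1 and 3 therefore answer our question.

**Corollary 1.** *In the limit $\gamma\to0$, $\gamma D\to\infty$, a delay density guarantees $\liminf\mathbb Ef(x^{D-1})\ge(1-1/e)F^\star$ on every instance if and only if it is non-increasing, up to a null set.*

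**Remark 3.** The size of the delays does not decide the outcome. The uniform density on $[0,1]$ is optimal, while the uniform density on $[1/2,1]$ and every bell-shaped density with an interior peak are not. Where the density rises, a decision gains weight as it ages. Appendix E makes such a decision obsolete while it is still gaining weight.

## V. Conclusion

Long, independent delays raise the ratio of the Jacobi-style iteration from $1/2$ to the optimal $1-1/e$ exactly when their density is non-increasing. With a positive decay rate, the improvement carries over to the equilibrium at which the iteration stops on generic instances.

Two questions remain open. For non-increasing densities without such a decay rate, including the uniform one, we prove the finite-time guarantee but not the statement about the final equilibrium. Also, although the value in Theorem 1 is reached in polynomial time, we prove no polynomial bound on the stopping time.

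## Appendix

### A. Proof of Proposition 1

Let $N(i)$ consist of $n$ agents $j\ne i$ with the smallest delays $\tau_{ij}$. The graph joining each $i$ to $N(i)$ has average degree at most $2n$. By Turán's theorem, it has an independent set $J$ of size $n$. Greedily choose distinct partners $\pi(i)\in N(i)$ for $i\in J$. They lie outside $J$, and $\tau_{i\pi(i)}\le\tau_{ij}$ for all distinct $i,j\in J$.

Take an item $U_0$ of weight $n$. For each $i\in J$, take items $U_i,U_i',U_i''$ of weights $n$, $n-1$ and $1$. Every agent has two strategies, $b$ and $o$.

- For agent $\pi(i)$, strategy $b$ covers $U_i$ and strategy $o$ covers $U_i'$.
- For agent $i\in J$, strategy $b$ covers $U_0$ and $U_i''$, and strategy $o$ covers $U_i$.
- The strategies of the remaining agents cover nothing.

Suppose that all samples so far are $b$. Agent $\pi(i)$ then prefers $b$, since $n>n-1$. If $i\in J$ has heard from $\pi(i)$, its marginal values are at least $1$ for $b$ and $0$ for $o$. Otherwise it has heard from nobody in $J$, and they are $n+1$ and $n$.

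Thus the all-$b$ profile is an equilibrium, and no update leaves it. Its value is $n^2+2n$, while the all-$o$ profile has value $2n^2-n$. ∎

### B. Proof of Theorem 1

Let $\mathcal F_k$ contain all draws through iteration $k$. Define the shortfall and the error

$$
r^k=\sum_i\Big(\max_ag_i(x^{k-1})(a)-g_i(x^{k-1})(a_i^k)\Big)\ge0,\qquad \xi^k=\lambda r^k+\Delta I^2\lambda^2 .
$$

The laws of $\tau$ and $\tau+1$ are at total variation distance $\lambda$. Hence $x_j^k$ and $x_j^{k-1}$, viewed as laws on $\mathcal A_j\cup\{\emptyset\}$, are within distance $\lambda$. Replacing one block of $x^{k-1}$ by that of $x^k$ therefore changes each gradient coordinate by at most $\Delta\lambda$. In particular,

$$
\|g_i(x^k)-g_i(x^{k-1})\|_\infty\le\Delta I\lambda . \tag{3}
$$

**Lemma 1.** *If $\nu$ is non-increasing, then for all $k\ge0$,*

$$
f(x^k)-f(x^{k-1})\ge\nu_k\big(F^\star-f(x^{k-1})\big)-\xi^k. \tag{4}
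$$

*If $\nu_\tau\le(1-h)\nu_{\tau-1}$ for all $\tau\ge1$, where $h>0$, then for all $k\ge D$,*

$$
f(x^k)-f(x^{k-1})\ge h\,\Gamma(x^{k-1})-\xi^k. \tag{5}
$$

*Proof:* Write $G$ and $\nabla f$ for their values at $x^{k-1}$. Replace the blocks one at a time and use $\|x_i^k-x_i^{k-1}\|_1\le2\lambda$. This gives

$$
f(x^k)-f(x^{k-1})\ge\langle\nabla f,x^k-x^{k-1}\rangle-\sum_i2(i-1)\Delta\lambda^2,
$$

where the last sum is at most $\Delta I^2\lambda^2$. Next,

$$
x^k-x^{k-1}=\nu_0\mathbf e(A^k)-\sum_{\tau=1}^k(\nu_{\tau-1}-\nu_\tau)\mathbf e(A^{k-\tau}).
$$

Since $\langle\nabla f,\mathbf e(A^k)\rangle=G-r^k$ and $\nu_0=\lambda$, we obtain

$$
\langle\nabla f,x^k-x^{k-1}\rangle=\nu_kG-\lambda r^k+\sum_{\tau=1}^k(\nu_{\tau-1}-\nu_\tau)\big(G-\langle\nabla f,\mathbf e(A^{k-\tau})\rangle\big).
$$

Every term of the sum is nonnegative, so (1) yields (4). For (5), use $\nu_{\tau-1}-\nu_\tau\ge h\nu_{\tau-1}$. When $k\ge D$, the weights $\nu_{\tau-1}$ sum to one and average the profiles to $x^{k-1}$. The sum is then at least $h\Gamma(x^{k-1})$. ∎

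We next recall the regret bound of [20]. For every interval $J$ of iterations and every $b\in\mathcal A_i$, along every sample path,

$$
\sum_{k\in J}\big(\hat{\mathbf g}_i^k(b)-\langle\hat{\mathbf g}_i^k,\mathbf p_i^k\rangle\big)\le\Delta\Big(\frac1\theta+\frac{|J|\theta K}8\Big). \tag{6}
$$

To check it, subtract $\Delta/2$ from each gradient coordinate. As the projection is nonexpansive, the $k$-th term is at most

$$
\frac{\|\mathbf p_i^k-\mathbf e(b)\|^2-\|\mathbf p_i^{k+1}-\mathbf e(b)\|^2}{2\gamma}+\frac{\gamma K\Delta^2}8 .
$$

The first part telescopes, and the squared diameter of $\mathcal S$ is $2$.

**Lemma 2.** *Let $\nu$ be any law, and let $\Sigma=r^{k_0}+\dots+r^{k_0+n-1}$. Conditionally on $\mathcal F_{k_0-1}$, for every $z>0$,*

$$
\mathbb E\Sigma\le I\Delta(1/\theta+n\delta),\qquad \Pr\big(\Sigma>I\Delta(1/\theta+n\delta+z)\big)\le e^{-2z^2/(9n)}.
$$

*Proof:* Divide the iterations into blocks of length $N=\lceil(\theta I\lambda)^{-1/2}\rceil$, the last possibly shorter. In a block starting at $k_1$, let $b_i$ maximize $g_i(x^{k_1-1})$, and put

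$$
Z^k=r^k-\sum_i\big(\hat{\mathbf g}_i^k(b_i)-\langle\hat{\mathbf g}_i^k,\mathbf p_i^k\rangle\big)\in[-I\Delta,2I\Delta].
$$

By (3), $b_i$ is within $2\Delta I\lambda(k-k_1)$ of maximizing $g_i(x^{k-1})$. Also by (3), $\mathbb E[\hat{\mathbf g}_i^k\mid\mathcal F_{k-1}]$ is within $\Delta I\lambda$ of $g_i(x^{k-1})$ in every coordinate. Since $a_i^k\sim\mathbf p_i^k$, it follows that $\mathbb E[Z^k\mid\mathcal F_{k-1}]\le2\Delta I^2\lambda N$.

Applying (6) to each block gives

$$
\Sigma\le I\Delta\Big(\frac{1+n/N}{\theta}+\frac{n\theta K}8\Big)+\sum_kZ^k .
$$

The choice of $N$ ensures $1/(\theta N)+\theta K/8+2I\lambda N\le\delta$. Taking expectations proves the first claim, and the Azuma–Hoeffding inequality proves the second. ∎

We now prove the theorem. Iterating (4), with $\prod_k(1-\nu_k)\le1/e$, gives for $T\ge D-1$

$$
f(x^T)\ge(1-1/e)F^\star-\sum_{k=0}^T\xi^k. \tag{7}
$$

Lemma 2 then yields (2).

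For the stated parameters, $L\ge1$ and $I\lambda/\theta\le\varepsilon^2/(25L^2I^2)$. The error in (2), divided by $\Delta$, is at most

$$
\frac{I\lambda}\theta+\frac{LI\theta K}8+3LI\sqrt{\frac{I\lambda}{\theta}}+3LI^2\lambda\le\frac{\varepsilon}{100}+\frac\varepsilon8+\frac{3\varepsilon}5+\frac{3\varepsilon}{200}<\varepsilon .
$$

Since $\Delta\le F^\star$, the proof is complete. ∎

### C. Proof of Proposition 2

Adding a nonnegative modular function preserves Assumption 1. Fix $i$, a strategy $a\in\mathcal A_i$ and the sets $\mathcal B_j$. Put

$$
v(w)=\max_\mu\min_{b\ne a}\Big(\mathbb E_{V\sim\mu}\big[F(a\mid V)-F(b\mid V)\big]+w_a-w_b\Big),
$$

where $\mu$ ranges over the distributions on $\prod_{j\ne i}\mathcal B_j$. Assumption 3 fails for these data exactly when $v(w)=0$. Since $v(w)-w_a$ does not depend on $w_a$, this happens on a null set. There are only finitely many choices of the data. ∎

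### D. Proof of Theorem 2

The proof compares two unlikely events. Losing a fixed amount of value has probability at most $e^{-cD}$ in any $D$ iterations. Stopping within $O(D)$ iterations has probability at least $e^{-cD/2}$, so it happens first.

The tools up to and including Lemma 4 hold for every delay density and do not use Assumption 3.

Call $D$ consecutive iterations *$\kappa$-accurate* if their shortfalls sum to at most $\kappa D$. For long delays, their errors $\xi^k$ then sum to at most $2L\kappa$. Since $1/(\theta D)+\delta\to0$ as $\gamma_0\to0$, Lemma 2 gives the following. For each fixed $\kappa>0$, for long delays and given any past,

$$
\Pr(\text{the next $D$ iterations are not $\kappa$-accurate})\le e^{-c(\kappa)D},\qquad c(\kappa)=\frac{\kappa^2}{18I^2\Delta^2}. \tag{8}
$$

*Window $n$* consists of the iterations $nD,\dots,(n+1)D-1$.

**Lemma 3.** *Fix a strict equilibrium $A^e$ and $\rho\in(0,1/4)$. For long delays, suppose that $k\ge D-1$ and*

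$$
\sum_{\tau=0}^k\nu_{\tau+l}\,\mathbb 1[a_j^{k-\tau}\ne a_j^e]\le\rho\qquad\text{for all }j\text{ and all }l\ge1 .
$$

*Then, given $\mathcal F_k$, the algorithm stops by iteration $k+2D$ with probability at least $(1-2\rho)^{2I^2D}$.*

*Proof:* Consider one update $\mathbf p'=\Pi_{\mathcal S}(\mathbf p+\gamma\mathbf g)$ in which $\mathbf g(b)$ exceeds every other coordinate by at least $\kappa_0>0$. The projection has the form $\mathbf p'(a)=[\mathbf p(a)+\gamma\mathbf g(a)-t]^+$. Total mass is preserved, so $d=\gamma\mathbf g(b)-t\ge0$. Hence

$$
\mathbf p'(b)=\mathbf p(b)+d,\qquad \mathbf p'(a)\le[\mathbf p(a)+d-\gamma\kappa_0]^+\quad(a\ne b).
$$

Suppose $d<\gamma\kappa_0/2$. Then no $a\ne b$ gains mass, and any $a\ne b$ with $\mathbf p'(a)>0$ loses more than $d$, which is impossible. So each update either gives $\mathbf p'=\mathbf e(b)$ or raises $\mathbf p(b)$ by at least $\gamma\kappa_0/2$.

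Consequently, as long as each agent $i$ sees $A^e_{-i}$, it reaches $\mathbf e(a_i^e)$ within $N=O(1/\gamma)$ updates and stays there. At most $N$ of its new samples differ from $a_i^e$. Each message received then disagrees with $A^e$ with conditional probability at most $\rho+N\lambda\le2\rho$.

There are at most $2I^2D$ messages in the next $2D$ iterations. If all agree with $A^e$, the algorithm has stopped, because $N\le D$. ∎

**Lemma 4.** *Fix $\kappa>0$ and an integer $H\ge1$, and put $c=c(\kappa)$. Suppose that, for long delays, the following holds for all $n\ge2$. Given any past in which windows $0,\dots,n-1$ are $\kappa$-accurate, the algorithm has stopped by the end of window $n+H-1$ with probability at least $e^{-cD/2}$. Then, with probability at least $1-(H+2)e^{-cD/2}$, the algorithm stops and every window is $\kappa$-accurate.*

*Proof:* Divide the windows from window $2$ onward into groups of $H$. Call a group *live* if, at its start, the algorithm has not stopped and all earlier windows are accurate.

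Each live group is the last one with conditional probability at least $e^{-cD/2}$. The expected number of live groups is therefore at most $e^{cD/2}$.

By (8), the probability of an inaccurate window among the first two windows or in a live group is at most $2e^{-cD}+He^{-cD/2}$. Outside this event the algorithm stops almost surely, and afterwards $r^k=0$. ∎

Assume now the hypotheses of Theorem 2. Then $\nu_\tau\le e^{-\eta/D}\nu_{\tau-1}$ for $\tau\ge1$, so (5) holds with $h=\eta/(2D)$ once $D\ge\eta$. The next lemma shows that a mixed equilibrium can be left upward at an arbitrarily small exponential cost.

**Lemma 5.** *Let $x^*$ be a mixed equilibrium that is not a vertex, and let $c'>0$. There are $\rho,\beta>0$ such that the following holds for long delays. If $k\ge D-1$ and $\|x^k-x^*\|_1<\rho$, then, given $\mathcal F_k$, the value $f$ reaches $f(x^*)+\beta$ within $D$ iterations with probability at least $e^{-c'D}$.*

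*Proof:* Let $\mathcal B_i$ be the support of $x_i^*$, let $Y$ be the face of $\mathcal S^I$ spanned by these supports, and let $\mu$ be the least positive entry of $x^*$. Choose $\sigma\in(0,1)$ with

$$
L\sigma<\mu/4,\qquad I^2\sigma\log(2/\mu)<c'/2 .
$$

Put $\omega=1-e^{-\eta\sigma}$.

*Choice of a target.* Some $\mathcal B_i$ contains two strategies. Both are best responses to $x^*_{-i}$, so Assumption 3 implies that $f$ is not constant on $Y$. As $f$ is a polynomial, the map $y\mapsto f((1-\omega)x^*+\omega y)$ is not constant on $Y$ either.

This map is affine in each block. Its average over the vertices of $Y$, under the positive product weights $x^*$, is $f(x^*)$. Hence there are a vertex $y$ of $Y$ and $\beta>0$ with

$$
f((1-\omega)x^*+\omega y)\ge f(x^*)+3\beta .
$$

Take $\rho=\min\{\mu/4,\beta/(3\Delta)\}$, and define

$$
n=\lceil\sigma D\rceil,\qquad \alpha=\sum_{\tau<n}\nu_\tau,\qquad z=\sum_{\tau=0}^k\nu_{\tau+n}\mathbf e(A^{k-\tau}).
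$$

Thus $z$ is the part of $x^{k+n}$ that is already determined. Each of its blocks has mass $1-\alpha$, and $z\le(1-\omega)x^k$. For long delays $\alpha\le\mu/4$, so

$$
z_j(a)\ge x_j^k(a)-\alpha\ge\mu/2\qquad(a\in\mathcal B_j). \tag{9}
$$

The vector $(1-\omega)x^k+\omega y-z$ is nonnegative and has mass $\alpha$ in each block. Its total mass outside the supports is at most $\rho$. It is therefore within $\ell_1$ distance $2\rho$ of $\alpha q$ for some $q\in Y$, and

$$
f(z+\alpha q)\ge f(x^*)+3\beta-3\Delta\rho\ge f(x^*)+2\beta .
$$

Since $f$ is affine in each block, some profile $B=(b_1,\dots,b_I)\in\prod_i\mathcal B_i$ satisfies

$$
f(z+\alpha\mathbf e(B))\ge f(x^*)+2\beta. \tag{10}
$$

*Steering to the target.* By Assumption 3, $b_i$ is the unique best response to some distribution on $\prod_{j\ne i}\mathcal B_j$, which we may take to be rational. So there is a finite list of views against which the total marginal value of $b_i$ exceeds that of every other strategy by at least $\kappa_1>0$. There are finitely many possible targets, so $\kappa_1$ and the list lengths can be bounded independently of $B$.

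Let $E$ be the event that, during the next $n$ iterations, every agent receives its list cyclically, using only samples drawn by iteration $k$. Given $\mathcal F_k$, this event depends only on the delays. By (9) and the monotonicity of $\nu$, each required message is received with probability at least $\mu/2$. Hence, for long delays,

$$
\Pr(E\mid\mathcal F_k)\ge(\mu/2)^{I^2n}\ge2e^{-c'D}.
$$

On $E$, the distributions $\mathbf p_i^{k+l}$ are deterministic and move by $O(\gamma)$ per iteration. A full pass through the list, starting from $\mathbf p$, contributes at least $\kappa_1(1-\mathbf p(b_i))-O(\gamma)$ to the left side of (6). Therefore

$$
\sum_{l=1}^n\big(1-\mathbf p_i^{k+l}(b_i)\big)=O(1/\gamma+\gamma D+1)=o(D).
$$

Conditioning on $E$ does not affect the sampling from these distributions. Each sample has weight at most $L/D$, so $\|x^{k+n}-z-\alpha\mathbf e(B)\|_1$ has conditional expectation $o(1)$. By Markov's inequality, it is at most $\beta/\Delta$ with conditional probability at least $1/2$. Together with (10), this proves the lemma. ∎

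We now prove the theorem in three steps.

*Step 1: There are finitely many equilibrium values.* A mixed equilibrium is a critical point of $f$ restricted to the affine hull of the face spanned by its supports. A real polynomial on an affine space has finitely many critical values, by the semi-algebraic Sard theorem [21]. Hence $f$ takes finitely many values, say $m$, on the compact set $\mathcal E$ of mixed equilibria.

*Step 2: Accurate windows preserve the value.* Choose $\ell$ and $\beta_0>0$ such that $\ell+2\beta_0<(1-1/e)F^\star$ and the interval $[\ell,(1-1/e)F^\star)$ contains no equilibrium value. By compactness, $\Gamma\ge\Gamma_0>0$ on

$$
\{x\in\mathcal S^I:\ell\le f(x)\le\ell+2\beta_0\}.
$$

Fix $\kappa>0$ with $2L\kappa\le\min\{\beta_0,\eta\Gamma_0/2\}$, and put $c=c(\kappa)$.

Suppose that all windows are $\kappa$-accurate. We claim that $f\ge\ell+\beta_0$ at the end of each. For window $0$ this follows from (7).

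In a later window, (5) shows that $f$ loses at most $\beta_0$ between any two times. If $f$ ever exceeds $\ell+2\beta_0$, it thus ends above $\ell+\beta_0$. Otherwise $f$ stays in $[\ell,\ell+2\beta_0]$, and (5) gives a net gain of at least $\eta\Gamma_0/2-2L\kappa\ge0$. This proves the claim.

An equilibrium at which such a run stops has value at least $\ell$, and hence at least $(1-1/e)F^\star$.

*Step 3: The hypothesis of Lemma 4 holds.* Put $c'=c/(4m)$, and assign an open $\ell_1$ ball to each $x^*\in\mathcal E$.

- If $x^*$ is not a vertex, use the radius from Lemma 5.
- If $x^*$ is a vertex, it is a strict equilibrium. Use a radius $\rho<1/4$ with $(1-2\rho)^{2I^2}\ge e^{-c'}$. As $\nu$ is non-increasing, Lemma 3 applies whenever $x^k$ is in this ball.

Shrink each ball so that all equilibria in it have the same value as its center, and choose a finite subcover of $\mathcal E$. Let $\beta>0$ be a common lower bound for the gains in Lemma 5 at its non-vertex centers.

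Let $U$ consist of the points that lie in one of these balls and whose value differs from that of its center by less than $\beta/2$. Then $U$ is open and contains $\mathcal E$. Hence $\Gamma\ge\Gamma_1>0$ on $\mathcal S^I\setminus U$. Fix an integer $H_1$ with $H_1\eta\Gamma_1/2>F^\star+\beta$.

Start from any iteration $k\ge D-1$. By (8), with probability at least $1/2$ the errors in the next $H_1D$ iterations sum to at most $\beta/2$. By (5), the observed profile then enters $U$ within that time, since otherwise $f$ would gain more than $F^\star$. At its first entry, its value is at least $f(x^k)-\beta/2$.

At that entry, apply Lemma 3 or Lemma 5 at the corresponding center. Call the whole sequence a *stage*. It lasts at most $(H_1+2)D$ iterations and succeeds with conditional probability at least $e^{-c'D}/2$.

A successful stage with a vertex center stops the algorithm. A successful stage with any other center $x^*$ ends at value at least $f(x^*)+\beta$. The center of the next successful stage then has value strictly greater than

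$$
f(x^*)+\beta-\beta/2-\beta/2=f(x^*).
$$

So at most $m$ consecutive successful stages are needed to stop. This has probability at least $2^{-m}e^{-cD/4}\ge e^{-cD/2}$.

Lemma 4 applies with $H=m(H_1+2)$. Together with Step 2, it proves the theorem with $c_1=c/4$. ∎

### E. Proof of Theorem 3

By hypothesis, $\Phi$ is not concave on $[0,\infty)$. Each agent will have a decoy $d$, a final strategy $b$ and an optimal strategy $o$. The instance makes the agents play $d$ until iteration about $sD$, and $b$ afterwards. At time $t=k/D$, the observed weights of $d$ and $b$ are then approximately

$$
u(t)=\Phi(t)-\Phi(t-s),\qquad v(t)=\Phi(t-s).
$$

*Step 1: Choice of the switching time.* Call $s$ *admissible* if $0<\Phi(s)<1$ and $\Phi$ takes this value only at $s$. All but countably many values in $(0,1)$ are taken only once. Hence admissible points accumulate at $\underline t=\max\{t:\Phi(t)=0\}$.

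We claim that, for some admissible $s$, the function $u$ fails to be non-increasing on $[s,\infty)$. If $\underline t>0$, any admissible $s$ works, because

$$
u(s+\underline t)=\Phi(s+\underline t)>\Phi(s)=u(s).
$$

If $\underline t=0$ and the claim fails, then $t\mapsto s^{-1}\int_{t-s}^t\Phi$ is concave on $[s,\infty)$ for every admissible $s$. Letting $s\downarrow0$ shows that $\Phi$ is concave, a contradiction.

Fix such an $s$ and put $m_s=\Phi(s)$. Since $u$ and $\Phi$ are Lipschitz, there is $t_*>s$ at which both are differentiable and $\Phi'(t_*)\ge u'(t_*)>0$. Put

$$
m_*=\Phi(t_*)\in(m_s,1),\qquad \vartheta=\frac{u'(t_*)}{2\Phi'(t_*)},\qquad \Lambda(m)=u(t_*)+\vartheta(m-m_*).
$$

The function $u(t)-\Lambda(\Phi(t))$ vanishes at $t_*$ and has positive derivative there. Also, $\Phi$ takes the value $m_*$ only at $t_*$. So there is an open interval $M\subset(m_s,1)$ around $m_*$ such that $u(t)-\Lambda(\Phi(t))$ has the sign of $\Phi(t)-m_*$ whenever $\Phi(t)\in M$.

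*Step 2: The instance.* Choose a smooth function $C_0\le0$, not identically zero and supported in $M$, that is non-increasing to the left of $m_*$ and non-decreasing to its right. For $\zeta>0$, define

$$
C(m)=C_0(m)+\zeta(m_s-m),\qquad Q(m)=2\zeta m-\int_0^mC_0'(y)\Lambda(y)\,dy .
$$

Integration by parts gives $Q(1)=2\zeta+\vartheta\int C_0$. Fix $\zeta$ small enough that $Q(1)<0$.

The function $C$ has the sign of $m_s-m$, and $|C(m)|\ge\zeta|m-m_s|$. Moreover, for every $t\ge0$ and $m=\Phi(t)$,

$$
Q'(m)+C'(m)u(t)=\zeta(2-u(t))+C_0'(m)\big(u(t)-\Lambda(m)\big)\ge\zeta. \tag{11}
$$

On $[0,1]^2$, with $m=u+v$, let

$$
W(u,v)=e^{-m}\big[1-\epsilon_0\big(Q(m)+C(m)u\big)\big].
$$

Fix $\epsilon_0>0$ so small that, as for $e^{-m}$, the function $W$ is positive, its first partial derivatives are negative, and all its second partial derivatives are positive. Note that $W(0,0)=1$.

For a set $S$ containing $n_d,n_b,n_o$ strategies of the three types, define

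$$
F(S)=1-W(n_d/I,n_b/I)\,(1-n_o/I).
$$

The two factors are nonnegative, non-increasing and supermodular set functions, and so is their product. Thus $F$ satisfies Assumption 1. We have $F\le1$, and the all-$o$ profile gives $F^\star=1$.

Since $C(1)<0$, every profile without an $o$ has value at most

$$
1-1/e+\epsilon_0Q(1)/e=:1-1/e-2\chi,\qquad\chi>0. \tag{12}
$$

*Step 3: Preferences near the intended path.* For any $x$, let $u,v,w$ be the averages over agents of $x_i(d),x_i(b),x_i(o)$, and put $m=u+v$. The normalized counts in $R_{-i}$ have means within $1/I$ of $u,v,w$ and variances at most $1/I$.

Therefore, up to an error $O(I^{-1/2})$ that is uniform in $x$ and $i$, the entries of $Ig_i(x)$ at $d,b,o$ are $-(1-w)\partial_uW$, $-(1-w)\partial_vW$ and $W$. Differentiating $W$ gives

$$
I\big(g_i(x)(b)-g_i(x)(o)\big)=(1-w)\epsilon_0e^{-m}\big(Q'(m)+C'(m)u\big)-wW+O(I^{-1/2}), \tag{13}
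$$

$$
I\big(g_i(x)(d)-g_i(x)(b)\big)=(1-w)\epsilon_0e^{-m}C(m)+O(I^{-1/2}). \tag{14}
$$

By (11) and uniform continuity, there is $\rho\in(0,1/2)$ with the following property. The main term of (13) is at least $\epsilon_0\zeta/(2e)$ whenever $w\le\rho$ and $(u,v)$ is within $\ell_1$ distance $\rho$ of some $(u(t),v(t))$.

Put $\sigma=\rho/(8L)$. By admissibility, there is $\rho'\in(0,\rho/8]$ such that $|\Phi(t)-m_s|\ge2\rho'$ whenever $|t-s|\ge\sigma$.

Call $x^{k-1}$ *on track* if its $(u,v)$ is within distance $\rho$ of $(u(k/D),v(k/D))$ and $w\le\rho'$. The *intended* strategy at iteration $k$ is $d$ if $k<sD$, and $b$ otherwise.

For $x^{k-1}$ we have exactly $m=\Phi(k/D)-w$. So if it is on track and $|k/D-s|\ge\sigma$, then $m-m_s$ has the sign of $k/D-s$ and magnitude at least $\rho'$.

Now fix $I$ large. By (13) and (14), there is $\kappa_1>0$ such that, against any $x^{k-1}$ that is on track:

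- $b$ beats $o$ by at least $\kappa_1$;
- if $|k/D-s|\ge\sigma$, the intended strategy beats the other member of $\{d,b\}$ by at least $\kappa_1$.

The same estimates at $(u,v,w)=(0,1,0)$ show that the all-$b$ profile is a strict equilibrium.

*Step 4: Accurate windows stay on track.* Call $a_i^k$ *faulty* if it is $o$, or if $|k/D-s|\ge\sigma$ and it is not the intended strategy. When $x^{k-1}$ is on track, each faulty sample adds at least $\kappa_1$ to $r^k$. Fix $\kappa>0$ with $2L\kappa/\kappa_1\le\min\{\rho',\chi\}$.

We show by induction that the observed profile is on track as long as the windows are $\kappa$-accurate. This holds for $x^{-1}=0$. Suppose it holds through $x^{k-1}$.

The last $D$ iterations up to $k$ meet at most two windows, so they contain at most $2\kappa D/\kappa_1$ faulty samples. Their total weight in $x^k$, summed over agents, is at most $\min\{\rho',\chi\}$. In particular, $Iw\le\min\{\rho',\chi\}$.

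The other unintended samples come from at most $2\sigma D+1$ iterations. They have weight at most $\rho/4+L/D$ per agent.

If all samples were as intended, $(u,v)$ would be within $2L/D$ of the path at time $(k+1)/D$. Its actual distance is therefore at most

$$
2\rho'+\rho/2+4L/D\le\rho
$$

for long delays. This completes the induction.

For $k\ge D-1$, a profile drawn from $x^k$ contains an $o$ with probability at most $Iw\le\chi$. By (12), $f(x^k)\le1-1/e-\chi$ as long as the windows are $\kappa$-accurate.

*Step 5: Stopping.* Put $c=c(\kappa)$. Choose $\rho_1\in(0,1/4)$ with $(1-2\rho_1)^{2I^2}\ge e^{-c/4}$, and let $\kappa'=\min\{\kappa,\rho_1\kappa_1/L\}$.

Suppose that $n\ge2$ and windows $0,\dots,n-1$ are $\kappa$-accurate. By (8), window $n$ is $\kappa'$-accurate with probability at least $1/2$. In this window every sample other than $b$ is faulty, so there are then at most $\rho_1D/L$ of them.

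Since $\max_\tau\nu_\tau\le L/D$, Lemma 3 applies to the all-$b$ profile at the end of window $n$. The algorithm thus stops by the end of window $n+2$ with probability at least $e^{-cD/4}/2\ge e^{-cD/2}$.

Lemma 4 with $H=3$, together with Step 4, proves the theorem with $c_2=c/4$. ∎

## References

[1] B. Du, K. Qian, C. Claudel, and D. Sun, "Jacobi-style iteration for distributed submodular maximization," arXiv:2010.14082, 2020.

[2] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Mathematical Programming Study*, 1978.

[3] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *FOCS*, 2002.

[4] H. Hassani, M. Soltanolkotabi, and A. Karbasi, "Gradient methods for submodular maximization," in *NeurIPS*, 2017.

[5] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM Journal on Computing*, 2011.

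[6] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Mathematics of Operations Research*, 1978.

[7] A. Robey, A. Adibi, B. Schlotfeldt, H. Hassani, and G. J. Pappas, "Optimal algorithms for submodular maximization with distributed constraints," in *L4DC*, 2021.

[8] N. Rezazadeh and S. S. Kia, "Distributed strategy selection: A submodular set function maximization approach," *Automatica*, 2023.

[9] B. Du, C. Liu, D. Zhu, L. Ye, and D. Sun, "Distributed online bandit submodular maximization with bounded sampling violations," arXiv:2607.00680, 2026.

[10] Y. Filmus and J. Ward, "Monotone submodular maximization over a matroid via non-oblivious local search," *SIAM Journal on Computing*, 2014.

[11] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, "Stochastic continuous submodular maximization: Boosting via non-oblivious function," arXiv:2201.00703, 2022.

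[12] A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh, "A Poisson process for submodular maximization," arXiv:2605.03071, 2026.

[13] J. R. Marden and J. S. Shamma, "Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation," *Games and Economic Behavior*, 2012.

[14] Z. Xu and V. Tzoumas, "Distributed online submodular maximization under communication delays: A simultaneous decision-making approach," arXiv:2603.27803, 2026.

[15] P. Sharma, Z. Xu, and V. Tzoumas, "Asynchronous distributed bandit submodular maximization under heterogeneous communication delays," arXiv:2604.06430, 2026.

[16] M. Streeter and D. Golovin, "An online algorithm for maximizing submodular functions," in *NeurIPS*, 2008.

[17] W. Li and J. Vondrák, "A constant-factor approximation algorithm for Nash social welfare with submodular valuations," arXiv:2103.10536, 2021.

[18] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *Journal of Economic Theory*, 1996.

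[19] H. P. Young, "The evolution of conventions," *Econometrica*, 1993.

[20] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

[21] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998, Ch. 9.
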